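\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\sinc}{\operatorname{sinc}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{conj}{Conjecture}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Szeg\H{o} formula with doubly logarithmic error for the mean subsystem entropy of stationary Gaussian systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

The entropy of a subsystem of a Gaussian system is determined by a log-minor of the covariance matrix. No subsystem of $k$ variables has more entropy than the $k$ leading principal components. For a general $n\times n$ matrix with condition number $\kappa$, the mean log-minor of size $k=pn$ can fall short of this spectral ceiling by $p(1-p)\log\kappa$ per variable.

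We show that the shortfall is far smaller for two classes of stationary systems. For circulant matrices of prime order, the total shortfall is at most $k(n-k)\log n/(n-1)$, whatever the condition number, and this bound is optimal. For Toeplitz matrices whose spectral density takes values in $[1,\kappa]$, where $\kappa\ge e^3$, the limiting shortfall per variable is at most $p(1-p)(2\log\log\kappa+\log\log m)+1$. Here $m$ is a frequency resolution of the density. It is finite for every such density, and it is $O(r\log^2\kappa)$ for autoregressive moving-average systems of order $r$. For unimodal densities, we determine the shortfall up to an error of $O(\log\log\log\kappa)$ and deduce that the coefficient $2p(1-p)$ is optimal. As an application, we obtain closed-form approximations, with error bounds, for the neural complexity of these systems.

\section{Introduction}\label{sec:intro}

Several measures of the organization of a complex system are averages of entropy over its subsystems. The best known is the neural complexity of Tononi, Sporns, and Edelman \cite{TSE}, who illustrated it on Gaussian systems with Toeplitz covariance matrices. If a real Gaussian system has covariance matrix $M$, the subsystem with index set $I$ has differential entropy
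\begin{equation}\label{eq:h}
 h(M_I)=\tfrac12\log\det M_I+\tfrac12|I|\log(2\pi e)\,.
\end{equation}
The mean subsystem entropy is therefore an average of exponentially many log-minors.

Schwarze, Chodrow, and Porter \cite{SCP} bounded the fluctuations of a random log-minor in terms of the logarithm of the condition number $\kappa$, and they used their bounds to estimate the mean by sampling. They suggested that the complete spectrum, together with Cauchy's interlacing theorem, should give more information. In this paper, we ask how accurately the spectrum determines the mean itself. Interlacing shows that a log-minor of size $k$ is at most the sum of the $k$ largest log-eigenvalues. In general, the mean can lie below this ceiling by a multiple of $n\log\kappa$. We prove that stationarity replaces $\log\kappa$ by $2\log\log\kappa$, apart from a doubly logarithmic term in the frequency resolution of the system. A random subsystem of an ill-conditioned stationary system thus has nearly as much entropy as the leading principal components.

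For the whole system, the entropy rate is given by Szeg\H{o}'s limit theorem \cite{GS}. Lyons \cite{Lyons}, following Bump--Diaconis and Tracy--Widom, extended that theorem to minors whose index sets differ from an interval in a fixed finite pattern. Principal submatrices that omit a positive fraction of the indices at random were studied by Tulino, Verd\'u, Caire, and Shamai \cite{TVCS}. For them, the mean log-minor is the information rate of a Gaussian erasure channel, and they gave asymptotic expressions in several regimes, including high signal-to-noise ratio. Tucci and Whiting \cite{TW} computed the mean log-determinant of a square random Vandermonde matrix, which is a continuous analog of the equality case in our Theorem~\ref{th:prime}. Haikin and Zamir \cite{HZ} observed that a low-pass Fourier frame behaves much worse under random erasures than one with irregular frequencies; see also \cite{HZG}. To our knowledge, the extremal inequality, the doubly logarithmic bound, and the two-term formula below are new.

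Our proofs combine several ideas from elsewhere. Periodic sampling patterns are a standard tool for multiband signals \cite{FB,ACR}, and Chebotarev's theorem is the usual way to see that Fourier submatrices of prime order are invertible \cite{HZ,SL}. We make that theorem quantitative on average by using integrality, in the spirit of L\"uck's determinant bound \cite{Lueck}. The relevant observation is that Galois conjugation only permutes the subsystems. A sampling inequality for submodular functions \cite{FMV} then transfers the estimate from periodic to independent patterns. The bound in the other direction uses the strong Szeg\H{o} theorem.

We fix notation in Section~\ref{sec:notation}, state our bounds in Section~\ref{sec:results}, and prove them in Section~\ref{sec:proofs}. Section~\ref{sec:examples} contains examples, Section~\ref{sec:entropy} contains the consequences for subsystem entropy, and Section~\ref{sec:conclusions} describes what remains open.

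\section{Notation}\label{sec:notation}

Logarithms are natural, $\T=\R/\Z$, and $e(\theta)=e^{2\pi i\theta}$. Let $M$ be a Hermitian positive-definite matrix with indices $0,\dots,n-1$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. We write $M_I$ for a principal submatrix and set $\det M_\emptyset=1$. As in \cite{SCP}, $Y_k(M)=\log\det M_I$ for a uniformly random set $I$ of size $k$. The \emph{spectral ceiling} is
\[
 \Lambda_k(M)=\sum_{i=1}^k\log\lambda_i\,.
\]
The matrix $M$ is \emph{circulant} if the vectors $u_j(x)=n^{-1/2}e(jx/n)$, for $j\in\Z_n$, are eigenvectors of $M$.

A \emph{spectral density} is a measurable function $f:\T\to[1,\kappa]$. We always assume that $K:=\log\kappa\ge3$. One can arrange this, for any function that is bounded away from $0$ and $\infty$, by rescaling it and enlarging $\kappa$. The Toeplitz matrix $T_n(f)$ has entries $\int_\T f(\theta)e((x-y)\theta)\,d\theta$. Its eigenvalues lie in $[1,\kappa]$, and it is real when $f$ is even. We put
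\[
 g=\log f\,,\qquad \gamma_t=|\{\theta:g(\theta)>t\}|\,,\qquad
 g^*(u)=|\{t\in[0,K):\gamma_t>u\}|\quad(u\in\R)\,.
\]
On $[0,1]$, the function $g^*$ is the decreasing rearrangement of $g$. For $t\in[0,K)$, we have $\gamma_t>u$ if and only if $t<g^*(u)$. For $p\in[0,1]$, define
\begin{equation}\label{eq:Phi}
 \Phi_f(p)=\int_0^p g^*(u)\,du=\int_0^K\min\{p,\gamma_t\}\,dt
 =\max\Big\{\int_\T\varphi g:\ 0\le\varphi\le1,\ \int_\T\varphi=p\Big\}\,.
\end{equation}
Szeg\H{o}'s eigenvalue distribution theorem \cite{GS} states that the empirical eigenvalue distribution of $T_n(f)$ converges to the distribution of $f$. Hence $\Lambda_k(T_n(f))/n\to\Phi_f(p)$ when $k/n\to p$. The \emph{mean log-minor rate} and the \emph{shortfall} are
\[
 H_f(p)=\lim_{n\to\infty,\ k/n\to p}\frac1n\E[Y_k(T_n(f))]\,,\qquad
 \Delta_f(p)=\Phi_f(p)-H_f(p)\,.
\]
The limit exists by Lemma~\ref{lem:limit}.

A real number $m\ge10$ is a \emph{resolution} of $f$ if
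\begin{equation}\label{eq:res}
 \int_\T|g(\theta+s)-g(\theta)|\,d\theta\le \frac1K\qquad\text{whenever }|s|\le\frac1m\,.
\end{equation}
Every spectral density has a resolution, because translation is continuous in $L^1$. If $g$ has total variation $V$, then $\max\{10,VK\}$ is a resolution. A nonconstant ratio of trigonometric polynomials of degree at most $r$ takes each value at most $2r$ times. An autoregressive moving-average system of order $r\geq1$ therefore has $V\le 2rK$ and resolution $2rK^2$.

\section{Bounds on the mean log-minor}\label{sec:results}

We begin with systems on a ring of prime length. For these, there is an optimal bound that does not involve the condition number.

\begin{theorem}[Log-minors of a circulant matrix of prime order]\label{th:prime}
Let $n$ be prime, and let $M$ be a positive-definite $n\times n$ circulant matrix. For every $I\subseteq\Z_n$ of size $k$,
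\begin{equation}\label{eq:orbit}
 \sum_{w=1}^{n-1}\big(\Lambda_k(M)-\log\det M_{wI}\big)\le k(n-k)\log n\,,
\end{equation}
where $wI=\{wx:x\in I\}$, and every term of the sum is nonnegative. Consequently,
\begin{equation}\label{eq:prime}
 0\le\Lambda_k(M)-\E[Y_k(M)]\le\frac{k(n-k)}{n-1}\log n\,.
\end{equation}
For each prime $n$ and each $k$, the right-hand side of \eqref{eq:prime} cannot be decreased.
\end{theorem}

\begin{remark}
By \eqref{eq:orbit}, all log-minors of size $k$ lie in an interval of length $k(n-k)\log n$. This is a version of the support bound in \cite[Theorem 2]{SCP} that is free of $\kappa$. The proof also shows that, among all sets of $k$ frequencies, the low-pass set minimizes the mean log-determinant of a random $k\times k$ Fourier submatrix of prime order.
\end{remark}

\begin{theorem}[Szeg\H{o} formula for random log-minors]\label{th:main}
Let $f:\T\to[1,\kappa]$ be a spectral density with resolution $m$, and let $K=\log\kappa\ge3$. For every $p\in[0,1]$,
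\begin{equation}\label{eq:main}
 0\le\Delta_f(p)\le p(1-p)\big(2\log K+\log\log m\big)+1\,.
\end{equation}
Furthermore, for all $n\geq 1$ and $0\le k\le n$, with $p=k/n$,
\begin{align}
 \frac1n\E[Y_k(T_n(f))]&\ge\Phi_f(p)-p(1-p)\big(2\log K+\log\log m\big)-1\,,\label{eq:fin1}\\
 \frac1n\E[Y_k(T_n(f))]&\ge\Phi_f(p)-p(1-p)\big(2\log K+\log\log (n\kappa)\big)-3\,.\label{eq:fin2}
\end{align}
\end{theorem}

\begin{remark}
The bound \eqref{eq:fin2} holds with the same constants for all spectral densities, however irregular.
\end{remark}

We call $f$ \emph{unimodal} if each set $\{f>t\}$ is an arc, possibly empty or all of $\T$. For such densities, the shortfall is governed by the steepness of $g^*$ near $p$, which we measure by
\begin{equation}\label{eq:a}
 a=a(f,p)=\sup\big\{s\ge1:\ g^*(p-1/s)-g^*(p+1/s)\ge s\big\}\in[1,K]\,.
\end{equation}

\begin{theorem}[Two-term formula for unimodal spectral densities]\label{th:uni}
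There is an absolute constant $C$ such that, for every unimodal spectral density $f:\T\to[1,\kappa]$ with $K=\log\kappa\ge3$ and every $p\in(0,1)$,
\begin{equation}\label{eq:uni}
 \big|H_f(p)-\Phi_f(p)+2p(1-p)\log a(f,p)\big|\le p(1-p)\log\log K+C\,.
\end{equation}
\end{theorem}

\begin{remark}
An ideal low-pass spectrum of bandwidth $p$ has $a=K$ and resolution $2K^2$ (see Example E3). The coefficient $2p(1-p)$ of $\log K$ in \eqref{eq:main} is therefore optimal for every $p$.
\end{remark}

We do not know whether the resolution is needed in \eqref{eq:main}. By Theorem~\ref{th:uni}, the following conjecture would replace $\log\log m$ by $\log\log K$, at the cost of a larger additive constant.

\begin{conj}[Low-pass spectra minimize mean subsystem entropy]\label{conj}
If $f^\sharp$ is the symmetric decreasing rearrangement of a spectral density $f$, then $H_f(p)\ge H_{f^\sharp}(p)$ for all $p$.
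\end{conj}

\section{Proofs of bounds on the mean log-minor}\label{sec:proofs}

We use the following standard facts \cite{HJ}. Interlacing gives $\log\det M_I\le\Lambda_{|I|}(M)$. The function $F(I)=\log\det M_I$ is submodular; that is, $F(I\cup\{x\})-F(I)$ is nonincreasing in $I$ for $x\notin I$. In particular, it is subadditive on disjoint sets (Fischer's inequality). If the eigenvalues of $M$ lie in $[1,\kappa]$, these increments are logarithms of Schur complements and lie in $[0,K]$. Finally, $\log\det$ is increasing and concave on positive-definite matrices.

\subsection{Proof of Theorem~\ref{th:prime}}

\begin{prop}[Chebotarev's theorem \cite{SL}]\label{prop:cheb}
If $n$ is prime and $\omega=e(1/n)$, then every square submatrix of $[\omega^{xj}]_{x,j\in\Z_n}$ is nonsingular.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{th:prime}]
The cases $k=0$ and $k=n$ are trivial. Otherwise, let $d_j$ be the eigenvalue of $M$ for $u_j$, and let $J\subset\{0,\dots,n-1\}$ index $k$ largest eigenvalues. Put $W(I)=\det[\omega^{xj}]_{x\in I,\,j\in J}$. Since $M\succeq\sum_{j\in J}d_ju_ju_j^*$,
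\begin{equation}\label{eq:CB}
 \log\det M_I\ge\Lambda_k(M)+2\log|W(I)|-k\log n\,.
\end{equation}
The polynomial $\det[z_i^{\,j}]_{1\le i\le k,\,j\in J}$ is alternating in $z_1,\dots,z_k$. It is therefore the product of $\prod_{i<i'}(z_i-z_{i'})$ and a symmetric polynomial $\sigma$ with integer coefficients. Writing $\sigma(I)$ for the value of $\sigma$ at $(\omega^x)_{x\in I}$, we get
\[
 |W(I)|=|\sigma(I)|\prod_{\{x,y\}\subseteq I,\ x\ne y}|\omega^x-\omega^y|\,.
\]
By Proposition~\ref{prop:cheb}, $\sigma(I)$ is a nonzero element of $\Z[\omega]$. The Galois automorphism $\omega\mapsto\omega^w$ sends it to $\sigma(wI)$. Hence $\prod_{w=1}^{n-1}\sigma(wI)$ is a nonzero integer. Moreover, for $x\ne y$,
\[
 \prod_{w=1}^{n-1}|\omega^{wx}-\omega^{wy}|=\prod_{w=1}^{n-1}|1-\omega^w|=n\,.
\]
It follows that
\begin{equation}\label{eq:norm}
 \sum_{w=1}^{n-1}2\log|W(wI)|\ge k(k-1)\log n\,.
\end{equation}
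Summing \eqref{eq:CB} over the sets $wI$ gives \eqref{eq:orbit}. If $I$ is uniformly random, then so is each $wI$, and \eqref{eq:prime} follows.

For optimality, take $J=\{0,\dots,k-1\}$. Then $\sigma=\pm1$, so \eqref{eq:norm} is an equality. Set $d_j=1$ for $j\in J$ and $d_j=\varepsilon$ otherwise. As $\varepsilon\to0$, the two sides of \eqref{eq:CB} have the same finite limit for every $I$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

Throughout, $B$ is a random subset of $\{0,\dots,n-1\}$ that contains each index independently with probability $p$. We write $C_n(f)$ for the circulant matrix that has eigenvalue $f(j/n)$ on $u_j$.

\begin{lemma}[Existence and stability of the rate]\label{lem:limit}
Let $f$ and $f'$ be spectral densities.
\begin{enumerate}
\item The limit $H_f(p)$ exists, and $\E[Y_k(T_n(f))]\ge nH_f(k/n)$ for all $n$ and $k$.
\item $|H_f(p)-H_{f'}(p)|\le\|f-f'\|_{L^1}$.
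\item If $f$ is Riemann integrable, then $H_f(p)=\lim_n n^{-1}\E\log\det C_n(f)_B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b_n(p)=\E\log\det T_n(f)_B$. By Fischer's inequality, $b_n(p)$ is subadditive in $n$, so $b_n(p)/n$ converges to its infimum. Let $y_k=\E[Y_k(T_n(f))]$, so that $b_n(p)=\E[y_{|B|}]$. The differences $y_{k+1}-y_k$ lie in $[0,K]$, and they are nonincreasing by submodularity. The first property gives $|y_k-b_n(p)|\le K\,\E\big||B|-k\big|=o(n)$ when $k/n\to p$. The second property and Jensen's inequality give $y_k\ge b_n(k/n)$. This proves part 1 and shows that $H_f(p)=\lim_n b_n(p)/n$.

Let $\|\cdot\|_1$ denote the trace norm. If $M,M'\succeq\Id$, differentiation along the segment between them gives $|\log\det M_I-\log\det M'_I|\le\|M-M'\|_1$. Part 2 follows because $\|T_n(\psi)\|_1\le n\|\psi\|_{L^1}$ for every integrable $\psi$.

For part 3, let $q$ be a trigonometric polynomial. Then $\|T_n(q)-C_n(q)\|_1=O(1)$, and $\|C_n(f-q)\|_1=n\|f-q\|_{L^1}+o(n)$ by Riemann integrability. Since $q$ can be arbitrarily close to $f$ in $L^1$, we obtain $\|T_n(f)-C_n(f)\|_1=o(n)$.
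\end{proof}

The next lemma is a form of the sampling inequality in \cite{FMV}.

\begin{lemma}[Selecting indices in groups]\label{lem:group}
Let $F$ be submodular, and partition the indices into classes. Let $B'$ be the union of a random family of classes, each chosen independently with probability $p$. Then $\E F(B)\ge\E F(B')$.
\end{lemma}

\begin{proof}
It suffices to change the sampling rule on one class $Q=\{x_1,\dots,x_r\}$ at a time, with the selected set $R$ outside $Q$ held fixed. Put $Q_i=\{x_1,\dots,x_i\}$ and $R_i=R\cup(B\cap Q_i)$. Independence and submodularity give
\begin{align*}
 \E F(R_r)-F(R)&=p\sum_{i=1}^r\E\big[F(R_{i-1}\cup\{x_i\})-F(R_{i-1})\big]\\
 &\ge p\sum_{i=1}^r\big[F(R\cup Q_i)-F(R\cup Q_{i-1})\big]=p\big[F(R\cup Q)-F(R)\big]\,.\qedhere
\end{align*}
\end{proof}

For a prime $N$, let $N\beta$ be a binomial random variable with parameters $N$ and $p$, and define
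\[
 c_t(\theta)=\frac1N\#\{i\in\Z_N:g(\theta+i/N)>t\}\,,\qquad
 \rho_t=\min\{p,\gamma_t\}-\int_\T\E\min\{\beta,c_t(\theta)\}\,d\theta\,.
\]
Note that $\int_\T c_t=\gamma_t$ and $\E\beta=p$. Since $\E(p-\beta)_+=\frac12\E|\beta-p|\le1/(4\sqrt N)$, we have
\begin{equation}\label{eq:rho}
 \rho_t\le\E(p-\beta)_++\int_\T(\gamma_t-c_t)_+\le\frac1{4\sqrt N}+\frac12\|c_t-\gamma_t\|_{L^2}\,.
\end{equation}

\begin{lemma}[Reduction to a ring of prime length]\label{lem:ring}
For every spectral density $f$ and every prime $N$,
\begin{equation}\label{eq:ring}
 \Delta_f(p)\le p(1-p)\log N+\int_0^K\rho_t\,dt\,.
\end{equation}
\end{lemma}

\begin{proof}
Both sides are continuous in $f$ for the $L^1$ norm. For the left-hand side, this follows from \eqref{eq:Phi} and Lemma~\ref{lem:limit}. For the right-hand side, it follows from the identity $\int_0^K|\mathbf 1_{x>t}-\mathbf 1_{y>t}|\,dt=|x-y|$ for $x,y\in[0,K]$. We may thus assume that $f$ is continuous.

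Let $n=Nb$, and partition the indices into residue classes modulo $N$. The set $B'$ in Lemma~\ref{lem:group} is then $\{x:x\bmod N\in A\}$, where $A$ contains each element of $\Z_N$ independently with probability $p$. The vectors
\[
 v_{l,y}(x)=b^{-1/2}e(lx/n)\,\mathbf 1_{x\equiv y\ (\mathrm{mod}\ N)}\qquad(0\le l<b,\ y\in\Z_N)
\]
form an orthonormal basis. Those with $y\in A$ span the coordinate subspace of $B'$. Also, $u_{l+bi}=N^{-1/2}\sum_y e(iy/N)v_{l,y}$. In this basis, $C_n(f)$ is therefore block diagonal. Its $l$th block $M^{(l)}$ is the $N\times N$ circulant matrix with eigenvalues $f(l/n+i/N)$ for $i\in\Z_N$, and
\[
 \log\det C_n(f)_{B'}=\sum_{l=0}^{b-1}\log\det M^{(l)}_A\,.
\]
Apply \eqref{eq:prime} conditionally on $|A|=N\beta$. We have $\E[|A|(N-|A|)]=N(N-1)p(1-p)$ and $\Lambda_{|A|}(M^{(l)})=N\int_0^K\min\{\beta,c_t(l/n)\}\,dt$. Lemma~\ref{lem:group} now gives
\[
 \frac1n\E\log\det C_n(f)_B\ge\frac1b\sum_{l=0}^{b-1}\int_0^K\E\min\{\beta,c_t(l/n)\}\,dt-p(1-p)\log N\,.
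\]
The average over $l$ is a Riemann sum, over one period, of a continuous $1/N$-periodic function. Let $b\to\infty$, and use Lemma~\ref{lem:limit} and \eqref{eq:Phi}.
\end{proof}

It remains to find a small prime for which $c_t$ is close to its mean.

\begin{prop}[Primes in a dyadic interval {\cite[Corollary 3]{RS}}]\label{prop:primes}
If $X\ge20.5$, the interval $(X,2X]$ contains more than $3X/(5\log X)$ primes.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Interlacing gives $\Delta_f(p)\ge0$. For the upper bound, let $w_t(j)$ be the squared modulus of the $j$th Fourier coefficient of $\mathbf 1_{g>t}$. By Parseval's identity,
\[
 \sum_{j\ne0}w_t(j)\le\frac14\,,\qquad \|c_t-\gamma_t\|_{L^2}^2=\sum_{j\ne0,\ N\mid j}w_t(j)\,.
\]
For $0\le s\le1/m$, Parseval's identity and \eqref{eq:res} also give
\[
 \int_0^K\sum_j2(1-\cos2\pi js)\,w_t(j)\,dt=\int_\T|g(\theta+s)-g(\theta)|\,d\theta\le\frac1K\,.
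\]
If $|j|>m$, the average of $2(1-\cos2\pi js)$ over $s\in[0,1/m]$ is at least $2-1/\pi>1$. Therefore,
\[
 \int_0^K\sum_{|j|>m}w_t(j)\,dt\le\frac1K\,.
\]
Let $X=K^2\log m$, which is at least $9\log10>20.5$. An integer $j$ with $0<|j|\le m$ has at most $\log m/\log X$ prime factors that exceed $X$. By Proposition~\ref{prop:primes}, the fraction of the primes in $(X,2X]$ that divide $j$ is at most $5/(3K^2)$. Averaging over these primes, we find one prime $N$ for which
\[
 \int_0^K\|c_t-\gamma_t\|_{L^2}^2\,dt\le\frac K4\cdot\frac5{3K^2}+\frac1K=\frac{17}{12K}\,.
\]
By \eqref{eq:rho}, \eqref{eq:ring}, and the Cauchy--Schwarz inequality,
\[
 \Delta_f(p)\le p(1-p)\log X+\frac{\log2}4+\frac1{4\sqrt{\log10}}+\frac12\sqrt{\frac{17}{12}}
 \le p(1-p)\log X+1\,.
\]
This is \eqref{eq:main}. Part 1 of Lemma~\ref{lem:limit} then gives \eqref{eq:fin1}.

To prove \eqref{eq:fin2}, we smooth $f$ on a scale that $T_n(f)$ cannot detect. Let $\nu$ be the uniform probability measure on $[-\delta,\delta]$, where $\delta=1/(4\pi n\kappa)$, and let $\tilde f=f*\nu$. The matrix $T_n(\tilde f)$ is the $\nu$-average of $D_sT_n(f)D_s^*$, where $D_s=\operatorname{diag}(e(xs))$ satisfies $\|D_s-\Id\|\le2\pi n\delta$. Hence
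\begin{equation}\label{eq:smooth}
 T_n(\tilde f)\preceq T_n(f)+\Id\preceq2T_n(f)\,.
\end{equation}
The function $\tilde f$ takes values in $[1,\kappa]$, and $\log\tilde f$ has Lipschitz constant at most $2\pi n\kappa^2$. Since $2\pi K\le\kappa$, the number $(n\kappa)^3$ is a resolution of $\tilde f$.

Let $\varphi$ attain the maximum in \eqref{eq:Phi}, and let $\tilde\varphi=\varphi*\nu$. Wherever $\tilde\varphi>0$, Jensen's inequality gives
\[
 \log\tilde f\ge\log\big((\varphi f)*\nu\big)\ge\log\tilde\varphi+\frac{(\varphi g)*\nu}{\tilde\varphi}\,.
\]
Multiplying by $\tilde\varphi$, integrating, and using $x\log x\ge-1/e$, we obtain $\Phi_{\tilde f}(p)\ge\Phi_f(p)-1/e$. Now apply \eqref{eq:fin1} to $\tilde f$ and use \eqref{eq:smooth}. The additive constants sum to at most $1+\frac14\log3+1/e+\log2<3$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:uni}}

For a real Lipschitz function $\phi$ on $\T$ with Fourier coefficients $\hat\phi_j$, put $\En(\phi)=\sum_{j\ge1}j|\hat\phi_j|^2$. Expanding in a Fourier series shows that $\En(\phi)$ is a constant multiple of
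\[
 \iint\frac{|\phi(\theta)-\phi(\theta')|^2}{\sin^2\pi(\theta-\theta')}\,d\theta\,d\theta'\,.
\]
Thus, truncating the values of $\phi$ to an interval does not increase $\En(\phi)$.

\begin{prop}[Strong Szeg\H{o} inequality {\cite[Chapter 6]{Simon}}]\label{prop:szego}
For every real Lipschitz function $\phi$ on $\T$ and every $r\ge0$, we have $\log\det T_r(e^{\phi})\le r\hat\phi_0+\En(\phi)$.
\end{prop}

Indeed, $\log\det T_r(e^\phi)-r\hat\phi_0$ is nondecreasing in $r$, and the strong Szeg\H{o} theorem identifies its limit as $\En(\phi)$.

\begin{proof}[Proof of Theorem~\ref{th:uni}]
\emph{Upper bound on the shortfall.} Let $s=2a$, and choose a prime $N$ with $2s^2\log K<N\le4s^2\log K$. Since $\{g>t\}$ is an arc, $|c_t-\gamma_t|\le1/N\le1/(2s)$ everywhere.

If $\gamma_t\ge p+1/s$, then $\rho_t=\int_\T\E(\beta-c_t)_+$. If $\gamma_t\le p-1/s$, then $\rho_t=\int_\T\E(c_t-\beta)_+$. In both cases, Hoeffding's inequality gives $\rho_t\le\exp(-N/(2s^2))\le1/K$. The remaining values of $t$ form a set of measure at most $g^*(p-1/s)-g^*(p+1/s)$, which is less than $s$ by \eqref{eq:a}. For these values, \eqref{eq:rho} gives $\rho_t\le1/(4\sqrt N)+1/N\le1/s$. Hence $\int_0^K\rho_t\,dt\le2$, and Lemma~\ref{lem:ring} yields
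\[
 \Delta_f(p)\le p(1-p)\log(16a^2\log K)+2\,.
\]

\emph{Lower bound on the shortfall.} Since $\Delta_f(p)\ge0$, we may assume that $a\ge12$. We now put $s=a/2$ and $b=s/2\ge3$. We proceed in four steps.

\emph{Step 1: choice of levels.} By \eqref{eq:a} and monotonicity, the interval $[g^*(p+1/s),g^*(p-1/s)]$ has length at least $s$. Choose a subinterval $[t_-,t_+]$ of length $s$ that contains $g^*(p)$, and let $\mu$ be its midpoint. Then $\gamma_t>p$ for $t<t_-$, $\gamma_t\le p$ for $t\ge t_+$, and $|\gamma_t-p|\le1/s$ for $t_-\le t<t_+$. By \eqref{eq:Phi},
\begin{equation}\label{eq:levels}
 \mu p+b\gamma_{t_-}+\int_{t_+}^K\gamma_t\,dt\le\frac12+t_+p+\int_{t_+}^K\gamma_t\,dt\le\Phi_f(p)+\frac32\,.
\end{equation}

\emph{Step 2: a bound for each minor.} Let $L=C_n(f)$. Let $v_0,\dots,v_{n-1}\in[-b,b]$, and let $D=\operatorname{diag}(e^{-v_x})$. All terms of the expansion
\[
 \det(D+e^{-\mu}L)=\sum_I e^{-\mu|I|}\det L_I\prod_{x\notin I}e^{-v_x}
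\]
are positive. Therefore, for every $I$,
\begin{equation}\label{eq:tilt}
 \log\det L_I\le\mu|I|+\sum_{x\notin I}v_x+\log\det(D+e^{-\mu}L)\,.
\end{equation}
Let $J=\{j\in\Z_n:g(j/n)\le t_-\}$ and $r=|J|$. By unimodality, we can represent $J$ by $r$ consecutive integers, and $r/n\to1-\gamma_{t_-}$. Let $D^J=[u_j^*Du_{j'}]_{j,j'\in J}$.

We apply Fischer's inequality in the basis $(u_j)$, with one block $J$ and all other blocks of size $1$. On the span of $\{u_j:j\in J\}$, we have $e^{-\mu}L\preceq e^{-b}\Id\preceq D^J$. For $j\notin J$, the diagonal entry of $D+e^{-\mu}L$ is at most $e^b+e^{g(j/n)-\mu}\le2\exp(b+(g(j/n)-t_+)_+)$. Hence
\begin{equation}\label{eq:fischer}
 \log\det(D+e^{-\mu}L)\le n\log2+(n-r)b+\sum_{j}(g(j/n)-t_+)_++\log\det D^J\,.
\end{equation}

\emph{Step 3: averaging over shifts.} Fix $I$. Let $\chi$ be the function on $\R/n\Z$ that equals $\mathbf 1_{x\in I}-p$ on $[x,x+1)$. Let $V:\R/n\Z\to[-b,b]$ be any Lipschitz function, which may depend on $I$. We identify $\R/n\Z$ with $\T$ by scaling, so that $\hat V_j=n^{-1}\int_0^nV(u)e(-ju/n)\,du$.

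For $y\in[0,1)$, we use $v_x=V(x+y)$ in Step 2. After conjugation by a diagonal unitary matrix, $D^J$ has entries
\[
 \frac1n\sum_xe^{-V(x+y)}e\big((x+y)(j'-j)/n\big)\,.
\]
The average of this matrix over $y$ is the transpose of $T_r(e^{-V})$. By concavity and Proposition~\ref{prop:szego},
\[
 \int_0^1\log\det D^J\,dy\le-r\hat V_0+\En(V)\,.
\]
In addition,
\[
 \int_0^1\sum_{x\notin I}V(x+y)\,dy=(1-p)n\hat V_0-\int_0^n\chi V\,.
\]
The two terms that contain $\hat V_0$ sum to at most $bn(1/s+o(1))=n(1/2+o(1))$, uniformly in $I$ and $V$.

A unimodal density is Riemann integrable, so Lemma~\ref{lem:limit} applies. We take $I=B$, average \eqref{eq:tilt} and \eqref{eq:fischer} over $y$ and $B$, divide by $n$, and use \eqref{eq:levels}. Since $\frac32+\frac12+\log2<3$, the result is
\begin{equation}\label{eq:var}
 \Delta_f(p)\ge\liminf_{n\to\infty}\frac1n\E\Big[\int_0^n\chi V-\En(V)\Big]-3\,.
\end{equation}

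\emph{Step 4: choice of $V$.} Put $\ell=b^2/(2\log b)$, which exceeds $2$, and let $n\ge\ell$. Define
\[
 U(u)=\sum_{n/\ell\le|j|\le n/2}\frac n{|j|}\,\hat\chi_j\,e(ju/n)\,,
\]
and let $V$ be the truncation of $U$ to $[-b,b]$. By Parseval's identity,
\[
 \int_0^n\chi U-\En(U)=n^2\sum_{n/\ell\le j\le n/2}\frac{|\hat\chi_j|^2}j\,.
\]
We have $\E|\hat\chi_j|^2=p(1-p)\sinc^2(j/n)/n$, where $\sinc\xi=\sin(\pi\xi)/(\pi\xi)$. Using $\sinc^2\xi\ge1-\pi^2\xi^2/3$, we find that
\begin{equation}\label{eq:gain}
 \lim_{n\to\infty}\frac1n\E\Big[\int_0^n\chi U-\En(U)\Big]=p(1-p)\int_{1/\ell}^{1/2}\frac{\sinc^2\xi}\xi\,d\xi\ge p(1-p)\log\ell-1\,.
\end{equation}

It remains to control the truncation. We know that $\En(V)\le\En(U)$. The function $U$ is the convolution on $\R/n\Z$ of $\chi$ with the real kernel $\eta(u)=\sum_{n/\ell\le|j|\le n/2}e(ju/n)/|j|$, which satisfies
\[
 \int_0^n\eta^2\le2n\sum_{j\ge n/\ell}j^{-2}\le4\ell\,.
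\]
By the Cauchy--Schwarz inequality on each unit interval, $U(u)=\sum_x\eta_x(u)(\mathbf 1_{x\in B}-p)$ for deterministic coefficients with $\sum_x\eta_x(u)^2\le4\ell$. Hoeffding's inequality gives $\Pr(|U(u)|>t)\le2e^{-t^2/(2\ell)}$, and so
\[
 \E|U(u)-V(u)|\le\int_b^\infty2e^{-t^2/(2\ell)}\,dt\le\frac{2\ell}b\,e^{-b^2/(2\ell)}=\frac1{\log b}\le1\,.
\]
Since $|\chi|\le1$, replacing $U$ by $V$ lowers the left-hand side of \eqref{eq:gain} by at most $1$. From \eqref{eq:var}, we conclude that
\[
 \Delta_f(p)\ge p(1-p)\log\ell-5\ge p(1-p)\log\frac{a^2}{32\log K}-5\,.
\]
Together with the upper bound, this proves \eqref{eq:uni}.
\end{proof}

\section{Examples}\label{sec:examples}

The first two examples show why some hypotheses are necessary. The last two evaluate the formula in Theorem~\ref{th:uni}.

\paragraph{Example E1.} Let $M$ be diagonal, with $k=pn$ entries equal to $\kappa$ and the others equal to $1$. Then $\Lambda_k(M)=kK$ and $\E[Y_k(M)]=pkK$. Without stationarity, the shortfall per variable can thus be $p(1-p)K$.

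\paragraph{Example E2.} Let $n=2k$, and let $M$ be circulant with eigenvalue $\kappa$ at even frequencies and eigenvalue $1$ at odd frequencies. This matrix is a direct sum of $2\times2$ blocks on the pairs $\{x,x+k\}$. Each block has determinant $\kappa$ and diagonal entries at most $\kappa$. Every complete pair in a subsystem lowers its log-minor by at least $K$, so
\[
 \Lambda_k(M)-\E[Y_k(M)]\ge\frac{k(k-1)}{4k-2}\,K\,.
\]
For $k\ge2$, this is unbounded in $\kappa$. One therefore cannot omit primality from Theorem~\ref{th:prime}.

\paragraph{Example E3.} Let $f=\kappa$ on an arc of length $p$, and let $f=1$ elsewhere. This is a band-limited signal in weak white noise, sampled at the critical rate. The function $g^*$ jumps by $K$ at $p$, so $a=K$. As $K\to\infty$,
\[
 H_f(p)=pK-2p(1-p)\log K+O(\log\log K)\,.
\]
The total variation of $g$ is $2K$, so $2K^2$ is a resolution. The upper bound \eqref{eq:main} is attained up to $O(\log\log K)$.

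\paragraph{Example E4.} Let $f(\theta)=\exp(K\cos^2\pi\theta)$, so that $g^*(u)=K\cos^2(\pi u/2)$ on $[0,1]$. Fix $p\in(0,1)$. For large $s$, we have $g^*(p-1/s)-g^*(p+1/s)=K\sin(\pi p)\sin(\pi/s)$. Hence $a$ has order $\sqrt K$, and
\[
 H_f(p)=K\Big(\frac p2+\frac{\sin\pi p}{2\pi}\Big)-p(1-p)\log K+O_p(\log\log K)\,.
\]
The second term for this smooth spectral peak is half as large as that for the sharp band edge in Example E3.

\section{Estimating mean subsystem entropy}\label{sec:entropy}

By \eqref{eq:h}, our theorems estimate the mean subsystem entropy of a real stationary Gaussian system from its spectrum alone. The errors in entropy are half of those in Section~\ref{sec:results}. The estimates also apply to a typical individual subsystem.

\begin{cor}[Random subsystems and principal components]
Let $f$ be a spectral density with resolution $m$, let $k/n\to p$, and let $\varepsilon>0$. With probability tending to $1$,
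\[
 Y_k(T_n(f))\ge\max_Q\log\det\big(Q^*T_n(f)Q\big)-n\Big[p(1-p)(2\log K+\log\log m)+1+\varepsilon\Big]\,,
\]
where $Q$ ranges over all $n\times k$ matrices with orthonormal columns.
\end{cor}

\begin{proof}
By interlacing, the maximum equals $\Lambda_k(T_n(f))$. Exchanging one index changes a log-minor by at most $K$. The martingale that reveals the $k$ indices one at a time thus has increments of at most $K$, so $Y_k$ has variance at most $kK^2$ (compare \cite[Theorem 1]{SCP}). Apply Chebyshev's inequality and \eqref{eq:main}.
\end{proof}

The neural complexity \cite{TSE} of a Gaussian system is
\[
 \mathcal C(M)=\frac12\sum_{k=1}^n\Big(\E[Y_k(M)]-\frac kn\log\det M\Big)\,.
\]
For the systems that we consider, it is approximately the mean absolute difference of the log-spectrum, multiplied by $n^2/8$.

\begin{cor}[Neural complexity of stationary systems]
If $M$ is a positive-definite circulant matrix of prime order $n$, then
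\[
 0\le\frac14\sum_{i<j}\log\frac{\lambda_i}{\lambda_j}-\mathcal C(M)\le\frac{n(n+1)}{12}\log n\,.
\]
If $f$ is a spectral density with resolution $m$, then
\[
 0\le\frac18\iint\Big|\log\frac{f(\theta)}{f(\theta')}\Big|\,d\theta\,d\theta'-\lim_{n\to\infty}\frac{\mathcal C(T_n(f))}{n^2}\le\frac{2\log K+\log\log m}{12}+\frac12\,.
\]
\end{cor}

\begin{proof}
For the first statement, sum \eqref{eq:prime} over $k$, and use
\[
 \sum_{k=1}^n\Big(\Lambda_k-\frac kn\Lambda_n\Big)=\frac12\sum_{i<j}\log\frac{\lambda_i}{\lambda_j}\,,\qquad
 \sum_{k=1}^nk(n-k)=\frac{n(n^2-1)}6\,.
\]
For the second statement, bounded convergence shows that the limit is $\frac12\int_0^1(H_f(p)-p\Phi_f(1))\,dp$. By \eqref{eq:Phi},
\[
 \int_0^1\big(\Phi_f(p)-p\Phi_f(1)\big)\,dp=\frac12\int_0^K\gamma_t(1-\gamma_t)\,dt=\frac14\iint|g(\theta)-g(\theta')|\,d\theta\,d\theta'\,.
\]
It remains to integrate \eqref{eq:main} over $p$.
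\end{proof}

\section{Conclusions}\label{sec:conclusions}

We compared the mean log-minor of a stationary covariance matrix with the ceiling that interlacing imposes. For rings of prime length, we found the exact worst-case gap, which does not depend on the condition number. For Toeplitz matrices with spectral density in $[1,\kappa]$, we bounded the limiting gap per variable by a quantity that is doubly logarithmic in the condition number and in the frequency resolution. For unimodal densities, we identified the gap up to a triply logarithmic error.

These formulas are informative when $\kappa$ is large, which is when the sampling bounds in \cite{SCP} are weakest. For small $\kappa$, our additive constants dominate, and sampling remains the more accurate method.

Two questions remain open. The first is whether \eqref{eq:main} holds with a bound that is independent of the resolution. Our proof needs a small prime $N$ for which the values of $f$ on $N$ equally spaced frequencies are representative, and an arbitrary measurable density need not admit one. Conjecture~\ref{conj} would settle this question. The second is to find the second term for densities with several peaks, for which we have proved only an upper bound on the shortfall.

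\end{document}
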